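# Sliding Mode Control for Affine Dynamic Systems with an Unknown, Nonsingular, Piecewise Continuous Gain Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper gives a sliding mode control (SMC) for affine dynamic systems whose high-frequency gain matrix (HFGM) depends on state and time in an unknown way. Feng, Sha, Lu and He obtained asymptotic convergence when the relative deviation of the HFGM from a known nominal matrix is less than one. We dispense with the nominal matrix. It is enough that the HFGM be continuous apart from jumps in time, and that an upper bound on the drift and a positive lower bound on the least singular value be known. No bound on the rate of change of the HFGM is needed. The control is a memoryless time-varying relay, switched by the norm of the sliding variable and a clock. Along every solution, for as long as it exists, the sliding variable is exactly zero after an explicit finite time. For controls in a polytope, the law attains every reaching speed below the best worst-case speed of a controller that knows the plant. Under uniform regularity, a suitably tuned version has error linear in small sampling periods and noise. The construction extends to sliding modes of any order when the lower derivatives are measured.

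## I. Introduction

In a system that is affine in the control, the input acts on the sliding variables vector $s$ through the high-frequency gain matrix (HFGM) $G$. Sliding mode control (SMC) [2] rejects any bounded drift when $G$ is known and nonsingular. The main difficulty of multi-input SMC is therefore uncertainty in $G$.

Feng, Sha, Lu and He [1] considered $G=M(I_m+F)Q$, where $M$ and $Q$ are known and $F$ is bounded entrywise by a known matrix $\bar F$. Their Theorems 1 and 2 give an implicitly defined control that makes $s$ asymptotically stable if $\|\bar F\|<1$. Later designs use matrix inequalities over a known polytope of input matrices [3], [4], or a known approximation of $G$ for higher-order sliding modes [5]. An arbitrary *constant* nonsingular $G$ can be handled by unmixing sets and switching [6], [7]. For an unknown state- and time-dependent $G$, Bartolini and coauthors [8], [9] require the eigenvalues to be positive or to lie in the right half-plane.

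Other methods tolerate varying control directions with weaker conclusions. Extremum seeking gives practical stability when the dither is fast relative to the plant [10], [11]. Test inputs combined with memory give approximately optimal behavior [12], [13]. The closest idea to ours is due to Drakunov and Özgüner [14] and Drakunov [15]: a periodic switching function creates many parallel sliding surfaces, and the state is caught by one that suits the unknown direction. A recent multivariable version for extremum seeking is [16].

In this paper the spacing of such surfaces is refined without limit, by selecting the control from one base-$N$ digit of $\|s\|/\rho+t$. Suppose that $G$ has one-sided limits in the sense of Section II, and that the available controls can move $s$ in every direction at a speed uniformly greater than $\rho$. Then, for any chosen $\delta>0$, all closed-loop solutions satisfy
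$$\|s(t)\|\le\big[\,\|s(t_0)\|+\rho\delta-\rho(t-t_0)\big]_+$$
on their interval of existence. The threshold on $\rho$ is sharp, even for controllers that know the plant. Given constant bounds on the drift and on the least singular value of an $m\times m$ HFGM, $m+1$ control values suffice. The class of [1] with continuous $M$ and $Q$ is also covered, and of $M$ only a singular value bound is needed. To our knowledge, exact finite-time sliding has not previously been proved for a general nonsingular, varying HFGM with no nominal value, spectral restriction or rate bound.

Besides [14], [15], we borrow the use of $m+1$ control values from simplex control [17] and, for higher orders, Korobov's controllability function [18], [19]. Trying all directions ever more rapidly near a prescribed boundary is analogous to funnel control with a definite gain of unknown sign [20].

Section II describes the systems. Section III gives the control law, the theorems and the implementation. Section IV contains two examples, and Section V concludes. The lemmas are proved in the Appendices.

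*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, except that the condition $\|\bar F\|<1$ of [1] may use another induced norm. $\sigma_{\min}$ is the least singular value, and $|\cdot|$ is taken entrywise. We write $[a]_+=\max\{a,0\}$, $\mathbf 1=(1,\dots,1)^\top$, and $\operatorname{co}$ for the convex hull. $\Sigma^m$ is the set of diagonal $m\times m$ matrices with diagonal entries $\pm1$.

## II. Prerequisite Knowledge

Consider
$$\dot x=A(x,t)+B(x,t)u+\xi(t),\qquad t\ge0,\tag{1}$$
where $x$ lies in an open set $\Omega\subset\mathbb R^n$ and $u\in\mathbb R^p$. Let $s=\sigma(x,t)\in\mathbb R^m$, with $\sigma$ continuously differentiable. Then
$$\dot s=f(x,t)+G(x,t)u,\tag{2}$$
where $G=(\partial_x\sigma)B$, and the drift $f=\partial_t\sigma+(\partial_x\sigma)(A+\xi)$ includes the disturbance.

The designer chooses a $p\times p$ gain $K(x,t)$ and vectors $u_0,\dots,u_{N-1}\in\mathbb R^p$, $N\ge2$. The input is
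$$u=K(x,t)\hat u,\qquad \hat u\in U=\operatorname{co}\{u_0,\dots,u_{N-1}\}.\tag{3}$$
We write $v_j(x,t)=f+GKu_j$ for the velocity of $s$ under the $j$-th value. A *trajectory* is a locally absolutely continuous function that satisfies (1) and (3) almost everywhere.

**Assumption 1.** *$A$, $B$ and $K$ are continuous in $x$ and measurable in $t$, and $\xi$ is measurable. All four are locally bounded.*

The right and left *half-neighborhoods* of $(x_*,t_*)$ are the sets
$$W^\pm=\{(x,t):\ \|x-x_*\|<r,\ 0<\pm(t-t_*)<r,\ t\ge0\},\qquad r>0.$$
A function *has one-sided limits* if, at every $(x_*,t_*)$, it has a limit within $W^+$ and, when $t_*>0$, a limit within $W^-$. Continuous functions have this property, and jumps in time are allowed.

As in [1], the goal is to stabilize $s$. The motion on $\sigma=0$ depends on the choice of $\sigma$, so all estimates refer to the interval of existence of the solution.

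## III. The Digit-Switching Sliding Mode Control Method

### A. Basic theories

Fix $\rho,\delta,\beta>0$ and $\alpha\in[1,2]$. Define
$$V=\|s\|/\rho,\qquad\theta=V+t,\qquad\Delta(V,\theta)=\min\{V,\operatorname{dist}(\theta,\delta\mathbb Z)\}.\tag{4}$$
For $D>0$ let $h(D)=\beta D^\alpha$ and $k(D)=\lceil-\log_Nh(D)\rceil$, so that
$$h(D)/N<N^{-k(D)}\le h(D).\tag{5}$$
The control law is
$$u=K(x,t)\,u_{\iota(V,\theta)},\qquad \iota(V,\theta)=\big\lfloor N^{k(\Delta(V,\theta))}\,\theta\big\rfloor \bmod N,\tag{6}$$
with $\iota=0$ where $\Delta\le0$. Thus $\iota$ is defined on all of $\mathbb R^2$.

In the $(t,V)$ plane, the regions where a given digit of $\theta$ is constant are stripes that descend at unit speed. A stripe carrying a currently suitable control value cannot be crossed upward. The stripes become arbitrarily thin near the lines $\theta\in\delta\mathbb Z$, which will force reaching, and near $V=0$, which will force sliding.

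For $\epsilon>0$ put
$$U_\epsilon(V,\theta)=\operatorname{co}\{u_{\iota(V',\theta')}:\ |V'-V|\le\epsilon,\ |\theta'-\theta|\le\epsilon\},\qquad U_0=\bigcap_{\epsilon>0}U_\epsilon .$$
An *$\epsilon$-solution* is a trajectory with $\hat u(t)\in U_\epsilon(V(t),\theta(t))$ almost everywhere. A *solution* is a trajectory with $\hat u(t)\in U_0(V(t),\theta(t))$ almost everywhere. This is Krasovskii's regularization of the relay, and it includes all Filippov solutions. A solution is an $\epsilon$-solution for every $\epsilon>0$.

The set $U_0(V,\theta)$ is the convex hull of those $u_j$ for which $(V,\theta)$ lies in the closure of $\iota^{-1}(j)$. Under Assumption 1, the closed-loop inclusion therefore has nonempty compact convex values and is locally bounded, upper semicontinuous in $x$ and measurable in $t$. Such an inclusion has a local solution from every initial point [21, §7].

**Definition 1.** *Let $\mu>0$ and $L\ge\rho+\mu$. A set $W$ of points $(x,t)$ is $(\mu,L)$-regular if $\|v_j\|\le L$ on $W$ for all $j$, and for each unit vector $e$ there is an index $j$ with*
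$$e^\top v_j(x,t)\le-\rho-\mu\quad\text{for all }(x,t)\in W.\tag{7}$$

**Assumption 2.** *Every point $(x_*,t_*)$ has a right and a left half-neighborhood, each of which is $(\mu,L)$-regular for some $\mu$ and $L$.*

The constants, radii and indices in Assumption 2 may depend on the point and are unknown to the controller. Theorem 2 and its corollaries derive this assumption from simple conditions on $f$ and $G$.

**Definition 2.** *Fix a trajectory and a compact time interval $J$.*

- *$J$ is $(\mu,L)$-regular if $\{(x(t),t):t\in\operatorname{int}J\}$ is $(\mu,L)$-regular.*
- *The trajectory is $(\mu,L,\tau)$-regular, where $\tau>0$, if every compact interval of length at most $\tau$ in its domain can be cut into at most two $(\mu,L)$-regular intervals.*
- *An index $j$ is effective on $J$ if $V>0$ on $J$ and $\dot V\le-1$ at almost every $t\in J$ at which $\hat u(t)=u_j$.*

We need four lemmas.

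**Lemma 1.** *Consider an $\epsilon$-solution and an interval $J=[t_1,t_2]$ with an effective index. Let $D>0$, $a\ge\theta(t_1)$, $b\ge a+2N^2h(D)$ and $\epsilon\le h(D)/(2N)$. Suppose that $D\le\Delta(V',\theta')\le7D/5$ whenever $\theta'\in[a,b]$ and $|V'-V(t)|\le\epsilon$ for some $t\in J$. Then $\theta<b$ on $J$.*

**Proof.** See Appendix A.

**Lemma 2.** *Given $\mu$ and $L$, there is $c\in(0,1]$ with the following property. Let $J=[t_1,t_2]$ be cut into finitely many $(\mu,L)$-regular intervals of a trajectory, with $V_1=V(t_1)>0$ and $t_2-t_1\le cV_1$. Then $|V-V_1|\le V_1/20$ on $J$, and each of these intervals has an effective index. For $V$ as in (4), one can take $c=\rho\mu/(20L^2)$.*

**Proof.** See Appendix B.

Given $\mu$, $L$ and $\tau$, let $V_*>0$ satisfy
$$V_*\le\min\{\tau,\delta\},\qquad h(V_*)\le\frac{cV_*}{320N^2}.\tag{8}$$
Such a number always exists if $\alpha>1$. For $\alpha=1$ it exists if $\beta\le c/(320N^2)$. Put
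$$V_\epsilon=\frac{10}{c}\Big(\frac{2N\epsilon}{\beta}\Big)^{1/\alpha}.\tag{9}$$

**Lemma 3.** *Let $V_*$ satisfy (8) and let $V_\epsilon\le V_*$. Every $(\mu,L,\tau)$-regular $\epsilon$-solution with $V(t_0)\le V_*$ satisfies*
$$V(t)\le\max\{2V(t_0)-(t-t_0)/2,\ 2V_\epsilon\},\qquad t\ge t_0.\tag{10}$$

**Proof.** See Appendix C.

**Lemma 4.** *Consider an $\epsilon$-solution and an interval $J=[t_1,t_2]$ cut into at most $\ell$ intervals with effective indices. Let $w\in\delta\mathbb Z$, $0<D_0\le\delta/2$ and $h(D_0)\le D_0/(5N^2)$. If $V\ge2D_0$ on $J$, $\theta(t_1)\le w-D_0$ and $\epsilon\le h((5/7)^\ell D_0)/(2N)$, then $\theta<w$ on $J$.*

**Proof.** See Appendix D.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $1<\alpha\le2$. For any $\beta,\delta>0$, the solutions of (1), (6) have the following properties on their intervals of existence.*

*(i) Once $V$ vanishes, it remains zero.*

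*(ii) Every solution starting at time $t_0$ satisfies*
$$V(t)\le\big[V(t_0)+\delta-(t-t_0)\big]_+ .\tag{11}$$

*(iii) If $V=0$ at $(x_*,t_0)$, then all solutions with $x(t_0)$ close enough to $x_*$ satisfy $V(t)\le2V(t_0)$ for $t\ge t_0$.*

**Proof.** (i) Suppose that $V$ is positive at some time after a zero, and let $t_*$ be the last zero before that time. By Assumption 2, $[t_*,t_*+\tau]$ is $(\mu,L)$-regular for some $\mu$, $L$ and $\tau>0$. Apply Lemma 3 on this interval and let $\epsilon\to0$. This gives $V=0$ on the interval, contrary to the choice of $t_*$.

(ii) Let $w$ be the least element of $\delta\mathbb Z$ strictly greater than $\theta(t_0)$. Since $w\le\theta(t_0)+\delta$, it suffices to show that $\theta<w$ whenever $V>0$.

If this fails, then by (i) there is a first time $t_*>t_0$ with $\theta(t_*)=w$, and $V(t_*)>0$. Let $\mu$ and $L$ be the constants of a regular left half-neighborhood of $(x(t_*),t_*)$. For $t_1<t_*$ close to $t_*$, the interval $J=[t_1,t_*]$ is $(\mu,L)$-regular and $t_*-t_1\le cV(t_1)$. By Lemma 2, $J$ has an effective index.

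Now $\theta(t_1)<w$, $\min_JV>0$, and $h(D)/D\to0$ as $D\to0$. Hence Lemma 4 applies with $\ell=1$, if first $D_0$ and then $\epsilon$ are chosen small enough. It gives $\theta(t_*)<w$, a contradiction.

(iii) Take a $(\mu,L)$-regular right half-neighborhood of $(x_*,t_0)$. By local boundedness, there is $\tau>0$ such that the graphs of all solutions starting near $x_*$ lie in it for $t_0<t\le t_0+\tau$. Close enough to $x_*$ we also have $V(t_0)\le\min\{V_*,\tau/4\}$. Letting $\epsilon\to0$ in Lemma 3 gives
$$V(t)\le[2V(t_0)-(t-t_0)/2]_+\quad\text{on }[t_0,t_0+\tau].$$
The right side vanishes at $t_0+\tau$, and (i) covers later times. □

We next reduce Assumption 2 to a pointwise condition and show that this condition is sharp. Let $\mathcal C$ be any nonempty set of pairs $(d,\Gamma)\in\mathbb R^m\times\mathbb R^{m\times p}$. It need not be convex or connected. Define
$$\rho^*=\inf_{(d,\Gamma)\in\mathcal C}\ \min_{\|e\|=1}\ \max_j\ \big(-e^\top(d+\Gamma u_j)\big).\tag{12}$$
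In (12) the control value is chosen with full knowledge of $d$, $\Gamma$ and $e$.

**Theorem 2.** *(a) Let $0<\rho<\rho^*$. Suppose that Assumption 1 holds, $(f,GK)$ takes its values in $\mathcal C$, and $GK$ has one-sided limits. Then Assumption 2 holds. Hence, for $\alpha>1$, the single law (6) achieves the conclusions of Theorem 1 for all such plants.*

*(b) Let $\rho>\rho^*$. There is a constant plant $\dot s=d+\Gamma\hat u$, with $(d,\Gamma)\in\mathcal C$, for which no $U$-valued control achieves (11) from all initial states, whatever $\delta$ is. If $\mathcal C$ is compact and $\rho^*\le0$, there is such a plant with arbitrarily small initial states from which no $U$-valued control makes $s\to0$.*

**Proof.** (a) Put $\mu=(\rho^*-\rho)/2$. Fix a point and a side, and let $\Gamma_*$ be the corresponding limit of $GK$. On a small enough half-neighborhood $W$, the $v_i$ are bounded and $\|(GK-\Gamma_*)u_i\|\le\mu/2$ for all $i$.

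Given a unit vector $e$, let $j$ minimize $e^\top\Gamma_*u_j$. At each point of $W$, (12) provides an index $i$ with $e^\top v_i\le-\rho^*$. At that point,
$$e^\top v_j=e^\top v_i+e^\top GK(u_j-u_i)\le-\rho^*+\mu=-\rho-\mu .$$
Since $j$ does not depend on the point of $W$, this is (7).

(b) Choose $(d,\Gamma)$ and $e$ for which the maximum in (12) is a number $\rho_1<\rho$. Every $U$-valued control gives $e^\top\dot s\ge-\rho_1$. From $s(0)=\lambda e$ with $\lambda>0$ we obtain $\|s(t)\|\ge\lambda-\rho_1t$. For large $\lambda$ this is positive at $t=\delta+\lambda/\rho$, which violates (11).

If $\mathcal C$ is compact and $\rho^*\le0$, the infimum is attained, so we can take $\rho_1\le0$. Then $\|s(t)\|\ge\lambda$ for all $t$. □

In the two corollaries, $p=m$, the functions $\bar f(x,t)\ge0$ and $g(x,t)>0$ are known and continuous, and $\kappa=(\bar f+2\rho)/g$.

**Corollary 1.** *Let $A$, $B$ and $\xi$ satisfy Assumption 1. Suppose that $\|f\|\le\bar f$, $\sigma_{\min}(G)\ge g$, and $G$ has one-sided limits. Let $u_0,\dots,u_m$ be the unit vertices of a regular simplex centered at the origin, and let $K=m\kappa I_m$. Then Assumptions 1 and 2 hold.*

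**Proof.** The simplex contains the ball of radius $1/m$. For every unit vector $e$ it follows that
$$\max_j(-e^\top v_j)\ge\kappa\|G^\top e\|-\bar f\ge2\rho .$$
Apply Theorem 2(a), with $\mathcal C$ the range of $(f,GK)$. □

If $\bar f$ and $g$ are constant, this law takes $m+1$ values and reads only $\|s\|$ and $t$. Fewer values cannot give $\rho^*>0$, because the convex hull of $m$ velocities has empty interior.

**Corollary 2.** *Let $A$, $B$ and $\xi$ satisfy Assumption 1, and let $\|f\|\le\bar f$. Suppose that $G=M(I_m+F)Q$, where $M$ and $Q$ are continuous and nonsingular, $\sigma_{\min}(M)\ge g$, and $|F|\le\bar F$ for a constant matrix $\bar F$ of spectral radius less than one. Put $\omega=(I_m-\bar F)^{-1}\mathbf 1$. Let the $u_j$ be the vectors $S\omega$, $S\in\Sigma^m$, and let $K=\kappa Q^{-1}$. Then Assumptions 1 and 2 hold.*

**Proof.** The Neumann series gives $\omega\ge\mathbf 1$. We have $v_j=f+\kappa M(I_m+F)u_j$. Denote values at a fixed point $(x_*,t_*)$ by a subscript $*$. Since $F$ is bounded, in a neighborhood of this point
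$$\|f\|\le\bar f_*+\rho/4,\qquad\|(\kappa M-\kappa_*M_*)(I_m+F)u_j\|\le\rho/4\quad\text{for all }j.$$
Given a unit vector $e$, put $y=\kappa_*M_*^\top e$ and choose $S$ with $Sy=-|y|$. Then
$$y^\top(I_m+F)S\omega\le-|y|^\top(I_m-\bar F)\omega=-|y|^\top\mathbf 1\le-\|y\|\le-\bar f_*-2\rho .$$
Thus $e^\top v_j\le-3\rho/2$ throughout the neighborhood for $u_j=S\omega$. □

**Remark 1.** The spectral radius is at most any induced norm. Corollary 2 therefore covers the class of [1] under Assumption 1 and continuity of $M$ and $Q$, which [1] assumes when smoothing its control. The matrix $F$ may be merely measurable in time, and $M$ does not enter the law. The passage from a norm to the spectral radius is familiar from interval analysis [22] and is not claimed as new.

**Remark 2.** In either corollary, $s$ may be replaced by $s/\sqrt{1+\|s\|^2}$. The Jacobian of this map has singular values between $(1+\|s\|^2)^{-3/2}$ and $1$, so the hypotheses persist with $g$ multiplied by $(1+\|s\|^2)^{-3/2}$. With the resulting gain, (11) bounds the reaching time by $1/\rho+\delta$ for all initial states.

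**Remark 3.** A bounded memoryless law with properties (i) and (ii) for all plants $\dot s=\gamma(t)u$, with $\gamma=\pm1$ piecewise constant, must depend on time and must be discontinuous somewhere off $s=0$.

For a time-invariant law, reversing a solution that reaches zero for $\gamma=1$ gives a solution that leaves zero for $\gamma=-1$. For a law that is continuous where $s\ne0$, let $\gamma$ be a symmetric square wave whose period tends to zero. By the Arzelà–Ascoli theorem, a subsequence of solutions from a fixed $s_0\ne0$ converges locally uniformly. The limit is constant because $\gamma\to0$ weakly, which contradicts (11).

### B. Calculation of the control law

No equation has to be solved. The law is evaluated as follows.

Step 1: Calculate $V$, $\theta$ and $\Delta$ from (4).

Step 2: If $\Delta\le0$, set $j=0$. Otherwise calculate $k=k(\Delta)$ and $j=\lfloor N^k\theta\rfloor\bmod N$.

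Step 3: Apply $u=Ku_j$.

A real implementation cannot resolve arbitrarily thin stripes. The next theorem bounds the resulting error.

**Theorem 3.** *Fix $\mu$, $L$ and $\tau$. Suppose that either $1<\alpha\le2$, or $\alpha=1$ and $\beta\le c/(320N^2)$. There is $\epsilon_0>0$, depending only on $\mu,L,\tau$ and the design constants, such that every $(\mu,L,\tau)$-regular $\epsilon$-solution with $\epsilon\le\epsilon_0$ satisfies*
$$V(t)\le\max\{V(t_0)+3\delta-(t-t_0)/2,\ 2V_\epsilon\},\qquad t\ge t_0.\tag{13}$$

**Proof.** Choose $V_*$ as in (8), and put $D_0=V_*/2$ and $\ell=2\lceil4\delta/(cV_*)\rceil$. By (8), $D_0\le\delta/2$ and $h(D_0)\le D_0/(5N^2)$. Choose $\epsilon_0$ so that $V_{\epsilon_0}\le V_*$ and $\epsilon_0\le h((5/7)^\ell D_0)/(2N)$.

Let $[t_1,t_2]$ have length at most $4\delta$, with $V\ge V_*$ on it. Cut it into at most $\ell/2$ pieces of length at most $cV_*\le\tau$. By regularity and Lemma 2, each piece consists of at most two intervals with effective indices. Apply Lemma 4 with $w\in\delta\mathbb Z\cap[\theta(t_1)+\delta,\theta(t_1)+2\delta]$. It shows that $\theta\le\theta(t_1)+2\delta$ on $[t_1,t_2]$.

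Repeating this on consecutive intervals of length $4\delta$ gives
$$V(t)\le V(t_0)+2\delta-(t-t_0)/2$$
up to and including the first time $t'\ge t_0$, if any, at which $V\le V_*$. From $t'$ onward, Lemma 3 applies. Since
$$2V(t')\le V(t')+\delta\le V(t_0)+3\delta-(t'-t_0)/2,$$
(13) follows. □

The regularity required here holds in a standard situation. Let $(f,GK)$ take values in a bounded set $\mathcal C$ with $\rho^*>\rho$. Suppose that, along trajectories, $GK$ has a common Lipschitz constant in time between jumps, and that the jumps are separated by a positive dwell time. The computation in Theorem 2(a) then gives $(\mu,L,\tau)$-regularity, with $\mu$ and $L$ determined by $\mathcal C$, $U$ and $\rho$. The Lipschitz constant and the dwell time affect only $\tau$, and through it $\epsilon_0$. They affect neither the tuning nor the error bound $2V_\epsilon$.

Theorem 3 covers two common implementations.

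- *Sampling and noise.* Let $K$ be constant. Suppose that $\|s\|$ is sampled from $t_0$ onward with period $t_s$ and error at most $\nu$, and that the control is held between samples. The motion is an $\epsilon$-solution with $\epsilon=t_s+(\nu+Lt_s)/\rho$. For $\alpha=1$ and small $t_s$ and $\nu$, we obtain $\|s\|=O(t_s+\nu)$ after a finite time.
- *Smoothing.* Convolve $u_{\iota(V,\theta)}$ with a smooth probability density supported in $[-\epsilon,\epsilon]^2$. If $K$ is continuous, so is the control, and the resulting motions are $\epsilon$-solutions.

### C. Higher-order sliding modes

Suppose now that the $i$-th component of $s$ has relative degree $n_i\ge1$. Let $z$ collect the derivatives $s_i^{(l)}$, $0\le l<n_i$. Assume that $z$ is a measured, continuously differentiable function of $(x,t)$, and that (2) is replaced by
$$\dot z=A_0z+B_0\big(f(x,t)+G(x,t)u\big),\tag{14}$$
where $(A_0,B_0)$ describes $m$ integrator chains of lengths $n_i$. The vectors $v_j$ and Assumption 2 are defined using this $f$ and $G$.

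We recall Korobov's construction [18]. Let $H$ be diagonal, with entry $n_i-l$ at the position of $s_i^{(l)}$. Put $E(\zeta)=\exp(-A_0\zeta)B_0$ and
$$X=\int_0^1(1-\zeta)EE^\top d\zeta,\qquad Y=\int_0^1EE^\top d\zeta .$$
Both matrices are positive definite by controllability. Since $E'=-A_0E$ and $\zeta E'=(H-I)E$, integration by parts gives
$$A_0X+XA_0^\top=B_0B_0^\top-Y,\qquad HX+XH=Y .$$
With $P=X^{-1}$ and the positive definite matrix $R=PYP$, these identities become
$$PA_0+A_0^\top P=PB_0B_0^\top P-R,\qquad PH+HP=R.\tag{15}$$

Let $\mathcal E=\{y:\ y^\top Py=4\rho^2/\|B_0^\top P^{1/2}\|^2\}$. For $z\ne0$ and $y=T^{-H}z$, the quantity $y^\top Py$ decreases from $\infty$ to $0$ as $T$ runs over $(0,\infty)$, with derivative $-y^\top Ry/T<0$. There is thus a unique $T(z)>0$ with $y\in\mathcal E$. The function $T$ is smooth for $z\neq0$, and it is continuous at the origin with $T(0)=0$.

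**Theorem 4.** *For the system (14), use $V=2T(z)$ in place of $\|s\|/\rho$ in (4)–(6). Then Lemma 2 holds with a constant $c$ depending only on $\mu$, $L$, $\rho$ and the $n_i$, and Theorems 1 and 3 hold for this $V$. In particular, under Assumptions 1 and 2 with $\alpha>1$, every solution has $z(t)=0$ for all $t\ge t_0+2T(z(t_0))+\delta$ in its interval of existence.*

**Proof.** Write $v=f+Gu$, $y=T^{-H}z\in\mathcal E$ and $\pi=B_0^\top Py$, so that $\|\pi\|\le2\rho$. While $z\ne0$,
$$\dot y=T^{-1}(A_0y+B_0v-\dot THy).$$
Since $y^\top P\dot y=0$, (15) yields
$$\dot T=\Phi(y,v):=-1+\frac{\|\pi\|^2+2\pi^\top v}{y^\top Ry}.\tag{16}$$
Let $C\ge1$ bound both $|\Phi|$ and $\|A_0y+B_0v-\Phi Hy\|$ on the compact set $\mathcal E\times\{\|v\|\le L\}$, and take $c\le1/(40C)$.

In the setting of Lemma 2, $\|v\|\le L$ almost everywhere and $J$ has length at most $2cT_1$, where the subscript 1 refers to time $t_1$. Hence $|T-T_1|\le T_1/20$ and $\|y-y_1\|\le3Cc$ on $J$.

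On each regular piece of $J$, (7) gives an index $j$ with $\pi_1^\top v_j\le-\rho\|\pi_1\|$; any index will do if $\pi_1=0$. By (16), $\Phi(y_1,v_j)\le-1$. By uniform continuity of $\Phi$, a small enough $c$ ensures $\Phi(y,v_j)\le-1/2$ on the piece. Thus $j$ is effective, and Lemma 2 holds.

Apart from Lemma 2, the proofs of Theorems 1 and 3 and of the other lemmas use only two properties of $V\ge0$: it is continuous in $(x,t)$, and it is locally absolutely continuous along trajectories where it is positive. Both hold here. □

Theorem 2(a) and both corollaries verify Assumption 2 for (14) without change. By (16), $V$ is Lipschitz in time along $(\mu,L,\tau)$-regular trajectories, and $z=T^Hy$. So, under the conditions of Theorem 3 with $\alpha=1$ and constant $K$, exact sampling of $z$ with a small period $t_s$ gives $s_i^{(l)}=O(t_s^{\,n_i-l})$ after a finite time. These are the usual orders for homogeneous sliding modes [23]. We claim no optimality of the reaching time in Theorem 4.

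## IV. Examples

Both examples are analytic; no simulations are reported.

### A. A rotating actuator frame

Let $m=2$ and
$$\dot s=f+\begin{bmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{bmatrix}u,\qquad\|f\|\le1,$$
where $f$ is as regular as in Assumption 1 and the angle $\varphi(s,t)$ is continuous but otherwise arbitrary.

The possible gains include both $I_2$ and $-I_2$, so they lie in no convex set of nonsingular matrices. This excludes the uncertainty descriptions of [1], [3], [4]. The gain is not constant, and its eigenvalues may travel around the whole unit circle.

Take $K=I_2$ and three control vectors of length 6 at angles of $120^\circ$. Their triangle has inradius 3, so $\rho^*=2$. By Theorem 2, the law (6) with $\alpha=2$ reaches $s=0$ within time $\|s(t_0)\|/\rho+\delta$, for any chosen $\rho\in(0,2)$ and $\delta>0$. No control with values in this triangle can guarantee the same for $\rho>2$, even if $\varphi$ and $f$ are measured.

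### B. A two-link robot manipulator

For the manipulator in [1], let $\tilde q$ be the error with respect to a twice continuously differentiable reference, and let $s=\dot{\tilde q}+\lambda\tilde q$ with $\lambda>0$. The HFGM is the inverse of the inertia matrix, whose trace is $(m_1+m_2)l_1^2+m_2l_2^2$. The bounds $m_1\le1.1$, $m_2\le1.4$ and $l_1,l_2\le1.3$ used in [1] give
$$\sigma_{\min}(G)\ge1/6.591>0.15 .$$
Corollary 1 applies with $g=0.15$ and any continuous bound $\bar f$ on the drift. No factorization has to be searched for, and the same argument covers every compact range of positive masses and lengths.

The same controller also works if the torque vector is multiplied by an unknown, piecewise continuous orthogonal matrix, as when a motor reverses polarity during operation. By (11) the state cannot escape in finite time, and $\tilde q$ decays exponentially after the reaching time.

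## V. Conclusion

Exact finite-time sliding does not require a nominal HFGM. If the gain has one-sided limits and the controls have enough authority at each point, one memoryless relay reaches the sliding manifold at any speed below the full-information threshold. Under uniform regularity the law tolerates small sampling periods, noise and smoothing, and it extends to higher-order sliding modes. The price is explicit time dependence and switching during the reaching phase, neither of which a bounded memoryless law can avoid for this class. The constants in Theorem 3 are conservative and have not been optimized.

## Appendix A

**Proof of Lemma 1.** Let $j$ be the effective index and let $k=k(D)$. For $D\le D'\le7D/5$,
$$h(D)\le h(D')\le(49/25)h(D)<Nh(D),$$
so $k(D')\in\{k-1,k\}$. On each interval
$$I_l=N^{-k}\big(N^2l+(N+1)j+[0,1)\big),\qquad l\in\mathbb Z,$$
both $\lfloor N^k\theta'\rfloor$ and $\lfloor N^{k-1}\theta'\rfloor$ are congruent to $j$ modulo $N$. These intervals repeat with period $N^{2-k}\le N^2h(D)$, so one of them lies in $[a,b]$. Let $\theta_c\in(a,b)$ be its midpoint. By (5), $\epsilon'=N^{-k}/2-\epsilon$ is positive.

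If $t\in J$ and $|\theta(t)-\theta_c|<\epsilon'$, then $\iota=j$ on the whole square that defines $U_\epsilon(V(t),\theta(t))$. At almost all such times, therefore, $\hat u=u_j$ and $\dot\theta=\dot V+1\le0$.

We have $\theta(t_1)<\theta_c$. If $\theta$ exceeded $\theta_c$ on $J$, there would be a subinterval on which $\theta$ stays in $[\theta_c,\theta_c+\epsilon')$ and has a positive increment. This is impossible because $\theta$ is absolutely continuous. Hence $\theta\le\theta_c<b$ on $J$. □

## Appendix B

**Proof of Lemma 2.** Almost everywhere on $J$, $\dot s$ is a convex combination of the $v_j$, so $\|\dot s\|\le L$. With $c=\rho\mu/(20L^2)$,
$$\|s(t)-s(t_1)\|\le LcV_1=\frac{\mu}{20L}\|s(t_1)\|.$$
Since $\mu\le L$, this gives $|V-V_1|\le V_1/20$. It also shows that $e(t)=s(t)/\|s(t)\|$ satisfies
$$\|e(t)-e(t_1)\|\le\frac{2\|s(t)-s(t_1)\|}{\|s(t_1)\|}\le\frac{\mu}{10L}.$$
On a regular piece, choose $j$ from (7) for the vector $e(t_1)$. At almost every time in this piece with $\hat u=u_j$,
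$$\rho\dot V=e(t)^\top v_j\le-\rho-\mu+\mu/10<-\rho .$$
Thus $j$ is effective. □

## Appendix C

**Proof of Lemma 3.** Suppose first that $V_\epsilon\le V_1=V(t_1)\le V_*$. Let $J$ be a compact initial part of $[t_1,t_1+cV_1]$ within the domain of the trajectory. We claim that
$$V(t)\le V_1+cV_1/2-(t-t_1)\quad\text{on }J.\tag{17}$$
Since $cV_1\le\tau$, Lemma 2 shows that $J$ consists of at most two intervals with effective indices, and that $|V-V_1|\le V_1/20$ on $J$.

Put $\lambda=cV_1/2\le\delta/2$. The points at distance less than $\lambda/4$ from $\delta\mathbb Z$ form disjoint open intervals of length $\lambda/2$. Hence there is $a\in[\theta(t_1),\theta(t_1)+\lambda/2]$ with $\operatorname{dist}(a,\delta\mathbb Z)\ge\lambda/4$. Let $\Delta_1=\Delta(V_1,a)$ and $D=0.9\Delta_1$. Then $cV_1/10\le D\le V_1$. By (8), (9) and the monotonicity of $h(D)/D$,
$$2N\epsilon=h(cV_\epsilon/10)\le h(D),\qquad 2N^2h(D)\le2N^2h(V_1)\le\lambda/80 .$$
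In particular, $\epsilon\le V_1/20$.

If $|V'-V(t)|\le\epsilon$ for some $t\in J$, then $V'\in[0.9V_1,1.1V_1]$. If $\theta'\in[a,a+\lambda/40]$, then $\operatorname{dist}(\theta',\delta\mathbb Z)$ lies between $0.9$ and $1.1$ times $\operatorname{dist}(a,\delta\mathbb Z)$. Therefore
$$D\le\Delta(V',\theta')\le1.1\Delta_1\le7D/5 .$$
Apply Lemma 1 with $[a,a+\lambda/80]$ on the first piece of $J$, and with $[a+\lambda/80,a+\lambda/40]$ on the second. We obtain $\theta<a+\lambda/40<\theta(t_1)+\lambda$ on $J$, which proves (17).

Next suppose that $V(t')\le V_*$ and that $V\ge V_\epsilon$ on $[t',t]$. Define $t_1=t'$ and $t_{i+1}=t_i+cV(t_i)$ as long as $t_i\le t$. The steps have length at least $cV_\epsilon>0$, so finitely many of them cover $[t',t]$. By (17), each completed step satisfies
$$V(t_{i+1})\le V(t_i)-(t_{i+1}-t_i)/2,$$
so the condition $V(t_i)\le V_*$ is preserved. Applying (17) also to the last step gives
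$$V(t)\le2V(t')-(t-t')/2.\tag{18}$$

Finally, let $t\ge t_0$ with $V(t)>V_\epsilon$. If $V\ge V_\epsilon$ on $[t_0,t]$, use (18) with $t'=t_0$. Otherwise let $t'$ be the last time before $t$ at which $V=V_\epsilon$; then (18) gives $V(t)\le2V_\epsilon$. This proves (10). □

## Appendix D

**Proof of Lemma 4.** Put $D_i=(5/7)^iD_0$. We show by induction that $\theta<w-D_i$ on the $i$-th interval. Apply Lemma 1 there with $D=D_i$, $a=w-D_{i-1}$ and $b=w-D_i$.

At the left endpoint, $\theta\le a$ by hypothesis or by the previous step. Also $b-a=2D_i/5\ge2N^2h(D_i)$ and $\epsilon\le h(D_i)/(2N)\le D_0$. Every $V'$ occurring in Lemma 1 is thus at least $D_0$. For $\theta'\in[a,b]$ it follows that
$$\Delta(V',\theta')=w-\theta'\in[D_i,7D_i/5].$$
All hypotheses of Lemma 1 hold, and the induction is complete. □
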